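\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\signSGD}{\textsc{signSGD}}
\newcommand{\medianSGD}{\textsc{medianSGD}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\med}{\mathrm{median}}
\newcommand{\sign}{\mathrm{sign}}
\allowdisplaybreaks

\title{Distributed Training with Heterogeneous Data:\\
Optimal Noise for Closing the Median--Mean Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Median-based algorithms such as \medianSGD{} and \signSGD{} with majority vote are biased when workers hold heterogeneous data. Chen, Chen, Sun, Wu and Hong showed that adding iid noise of scale $b$ to $M$ numbers brings their expected median within $O(1/b)$ of their mean, and asked which noise distribution is best.

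We answer this question for every odd $M\ge3$, with matching upper and lower bounds. Uniform noise gives a gap of order $b^{-(M+1)/2}$, which is exponentially small in $M$ at a constant noise level. Every other bounded symmetric unimodal density gives order $b^{-2}$. The optimal order over all iid noise is $b^{-(M-1)}$. It follows that the best worst-case rate of Noisy \medianSGD{}, over all noise distributions and constant step sizes, is $\Theta(T^{-(M-1)/(2M-1)})$ in squared gradient norm after $T$ iterations. With uniform noise and at least logarithmically many workers, the same algorithm attains the rate $O(\sqrt{d/(MT)})$ of gradient averaging in dimension $d$. We also improve the rate of Noisy \signSGD{} and bound the effect of Byzantine workers on Noisy \medianSGD{}.
\end{abstract}

\section{Introduction}

Large models are commonly trained by many workers that compute gradients on their own data and report to a parameter server. With $M$ workers, the task is
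\begin{align}\label{eq:problem}
\min_{x\in\R^d} f(x)\triangleq\frac1M\sum_{i=1}^M f_i(x),
\end{align}
where only worker $i$ has access to $f_i$. In Federated Learning \citep{mcmahan}, the local data come from different distributions, so the gradients $\nabla f_i(x)$ may disagree even at a minimizer of $f$.

Two well-known algorithms aggregate these gradients without averaging them. \medianSGD{} \citep{yin} takes their coordinate-wise median, which protects against Byzantine workers. \signSGD{} \citep{bernstein} takes a majority vote of their signs, which costs one bit per coordinate. \citet{chen} observed that the vote is the sign of the median, and that both algorithms can fail on heterogeneous data. Their remedy is to perturb each local gradient with independent noise. It rests on the following theorem. If $u_1,\dots,u_M$ lie in an interval of length $\Delta$, and the $\xi_i$ are iid with a smooth, symmetric and unimodal density, then
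\begin{align}\label{eq:old}
\E[\med(\{u_i+b\xi_i\}_{i=1}^M)]=\frac1M\sum_{i=1}^M u_i+O\Big(\frac{\Delta^2}{b}\Big).
\end{align}
With $b=(Td)^{1/4}$, they obtain the rate $O(d^{3/4}/T^{1/4})$ for both noisy algorithms. They leave open which perturbation is best, and whether perturbation is compatible with Byzantine robustness.

The bound \eqref{eq:old} suggests that an accurate median requires a large amount of noise. This is not so. Consider $101$ arbitrary numbers in $[0,1]$, whose median and mean can differ by almost $1/2$. After adding independent uniform noise on $[-4,4]$, the expected median is within $2^{-51}$ of the mean, by Theorem~\ref{thm:main} below.

\medskip
\noindent{\bf Our contribution.} We determine how small iid noise can make the median--mean gap, and what this implies for training.
\begin{itemize}[leftmargin=*]
\item \textbf{The sharp gap between median and mean.} For uniform noise on $[-b,b]$, the error in \eqref{eq:old} is at most $\Delta(2\Delta/b)^{(M+1)/2}$, and this exponent is exact. For every other bounded symmetric unimodal density, the worst-case error is $\Theta(\Delta^3/b^2)$. The optimum over all distributions of variance at most $b^2$ is $\Theta(\Delta^M/b^{M-1})$.
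\item \textbf{The exact rate of Noisy \medianSGD{}.} For fixed $M$, the best rates in these three cases are $T^{-(M+1)/(2M+4)}$, $T^{-2/5}$ and $T^{-(M-1)/(2M-1)}$, respectively.
\item \textbf{Linear speedup and robustness with constant noise.} When $M\gtrsim\log T$, uniform noise with $b=4\Delta$ gives the rate $O(\sqrt{d/(MT)})$. If $q\le M/4$ workers are Byzantine, the additional error is $O(d\Delta^2q^2/M^2)$.
\item \textbf{Faster convergence of Noisy \signSGD{}.} An explicit iid noise gives the rate $O(d^{5/9}/T^{4/9})$. If the workers share a random seed and $M\gtrsim\log T$, majority vote attains linear speedup up to a logarithmic factor.
\end{itemize}

\subsection{Related work}

\paragraph{Perturbed medians.} The closest work is \citet{chen}, whose algorithms we analyze. Their bound \eqref{eq:old} also yields $O(d^{2/3}/T^{1/3})$ for Noisy \medianSGD{} through Theorem~\ref{thm:upper}, and we credit that rate to them. We know of no later improvement of \eqref{eq:old}, and of no lower bound that covers all noise distributions.

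\paragraph{Stochastic signs.} Uniform noise makes a \emph{single sign} unbiased up to scale. This is the classical idea of dither \citep{wannamaker}, used for distributed training by \citet{jin} and \citet{safaryan}. \citet{tang} obtain linear speedup by \emph{averaging} such signs. Their majority, however, remains biased. For majority vote, \citet{jin} obtain $O(d^{3/4}/T^{1/4})$ in squared gradient norm, and \citet{jiang24,jiang25} obtain the non-vanishing bound $O(\sqrt{d/T}+d/\sqrt M)$ in $\ell_1$ norm. \citet{jiang26} show with three workers that an error floor does occur.

\paragraph{Other aggregation rules.} The bias can also be avoided by changing the server. A randomized server rule gives $O(d^{1/4}/T^{1/4})$ in $\ell_2$ norm for every $M$ \citep{jiang24,jiang25}. Tracking the gradient at the server gives faster rates under mean-squared smoothness \citep{jiang26}. These methods use neither the median nor the majority, and our lower bounds do not apply to them.

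\paragraph{Byzantine robust optimization.} \citet{yin} and \citet{paz} prove convergence under attack for the median and the majority vote, respectively, with homogeneous data. For heterogeneous data, \citet{karimireddy} and \citet{allouah} average groups of messages before robust aggregation. We keep the plain median and only add noise at the workers.

\section{Distributed \signSGD{} and \medianSGD{} with noise}

This section reduces the convergence of Noisy \medianSGD{} to two properties of the noise. All proofs are in the appendix. At iteration $t$, worker $i$ computes a stochastic gradient $\hat g_{t,i}$. We write $\E_t$ for expectation given the history up to $x_t$, and assume the following.

\medskip
\noindent\textbf{A1:} Given the history, the $\hat g_{t,i}$ are independent and $\E_t[\hat g_{t,i}]=\nabla f_i(x_t)$.

\noindent\textbf{A2:} For each coordinate $j$, some interval of length $\Delta$, determined by $x_t$, almost surely contains $(\hat g_{t,i})_j$ for all $i$.

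\noindent\textbf{A3:} $\nabla f$ is $L$-Lipschitz and $f(x_1)-\inf f\le D_f$.

\noindent\textbf{A4:} $M=2n+1$ with $n\ge1$.
\medskip

Exact gradients with coordinates bounded by $Q$, as in \citet{chen}, satisfy A1 and A2 with $\Delta=2Q$. Our assumptions also allow sub-sampling and unbounded gradients.

Let $\nu$ be a distribution on $\R$, always assumed to have finite variance. Worker $i$ forms $g_{t,i}=\hat g_{t,i}+\xi_{t,i}$, where all coordinates of the $\xi_{t,i}$ are fresh iid draws from $\nu$. The algorithms are
\begin{align}
\text{Noisy \signSGD{}:}\quad & x_{t+1}=x_t-\delta\,\sign\Big(\sum_{i=1}^M\sign(g_{t,i})\Big),\label{eq:sign}\\
\text{Noisy \medianSGD{}:}\quad & x_{t+1}=x_t-\delta\, m_t,\qquad m_t\triangleq\med(\{g_{t,i}\}_{i=1}^M).\label{eq:median}
\end{align}

\noindent\textbf{Notations:} For $u\in\R^M$, let $\bar u$ be the mean of its entries. With $\xi_1,\dots,\xi_M$ iid from $\nu$, let $G_\nu(u)=\E[\med(\{u_i+\xi_i\})]$ and
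\begin{align*}
\Gamma(\nu,\Delta)\triangleq\sup_{\max_iu_i-\min_iu_i\le\Delta}|G_\nu(u)-\bar u|,
\qquad s(\nu)^2\triangleq\mathrm{Var}(\med(\{\xi_i\})).
\end{align*}
We call $\Gamma$ the \emph{gap}. We write $\nu_b$ for the law of $b\xi_1$ and $U_b$ for the uniform law on $[-b,b]$. Finally,
\[
\cE_T\triangleq\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2,\qquad \rho\triangleq\frac{LD_f}{d\Delta^2T}.
\]
In theorem statements, implied constants depend only on the subscripts shown.

\subsection{Convergence in terms of the gap}

The first result is the standard analysis of SGD with biased gradients; see, for example, \citet{ajalloeian}.

\begin{theorem}\label{thm:upper}
Suppose A1--A4 hold and $\E_t[(m_t-\nabla f(x_t))_j^2]\le\sigma_m^2$ for all $t,j$. With $\delta=\min\{1/L,\sqrt{2D_f/(LdT\sigma_m^2)}\}$, Noisy \medianSGD{} satisfies
\[
\cE_T\le\frac{2LD_f}{T}+2\sigma_m\sqrt{\frac{2LD_fd}{T}}+d\,\Gamma(\nu,\Delta)^2 .
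\]
If $\nu$ is symmetric, one can take $\sigma_m=s(\nu)+\Delta$.
\end{theorem}

\subsection{Tightness of the reduction}

Both the variance term and the gap term are necessary, whatever noise is used.

\begin{theorem}\label{thm:lower}
Fix $\nu$, $\delta>0$ and $T\ge2$. Over the problems that satisfy A1--A4, even those with exact gradients, Noisy \medianSGD{} has
\[
\sup\cE_T\ge\min\bigg\{\frac{LD_f}{2},\ \max\Big\{\frac{s(\nu)}{9}\sqrt{\frac{LD_fd}{T}},\ \frac{d\,\Gamma(\nu,\Delta)^2}{75}\Big\}\bigg\}.
\]
\end{theorem}

It remains to find how small the gap can be at a given noise level.

\section{Optimal convergence of the median towards the mean}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $M=2n+1\ge3$ and $b\ge\Delta>0$.

\noindent(a) For uniform noise,
\begin{align}\label{eq:uniform}
\frac{(1-\frac{\Delta}{2b})^n}{4M^3}\,\Delta\Big(\frac{2\Delta}{b}\Big)^{\frac{M+1}2}
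\le\Gamma(U_b,\Delta)\le\Delta\Big(\frac{2\Delta}{b}\Big)^{\frac{M+1}2}.
\end{align}
(b) If $\nu$ has a bounded, symmetric and unimodal density and is not uniform, then
\[
\Gamma(\nu_b,\Delta)=\Theta_{M,\nu}\big(\Delta^3/b^2\big).
\]
(c) Every distribution $\nu$ with variance at most $b^2$ satisfies
\begin{align}\label{eq:universal}
\Gamma(\nu,\Delta)\ge\frac{1}{2M}\cdot\frac{(3\Delta/4)^M}{(4b+\Delta)^{M-1}}.
\end{align}
Conversely, there is a symmetric distribution $\nu^*$ with finite support in $[-b,b]$, depending only on $M$, $b$ and $\Delta$, such that
\begin{align}\label{eq:optimal}
\Gamma(\nu^*,\Delta)=O_M\big(\Delta^M/b^{M-1}\big).
\end{align}
\end{theorem}

Part (b) covers every distribution allowed in \eqref{eq:old}, including the Gaussian, and also the Laplace distribution. For $M\ge5$, uniform noise is therefore the only bounded symmetric unimodal density with gap $o(b^{-2})$. Part (c) shows that no iid noise removes the gap, and identifies the optimal exponent. Uniform noise attains more than half of this exponent. In particular, for $b\ge4\Delta$ the smallest possible gap is $\Delta\exp(-\Theta(M\log(b/\Delta)))$, with absolute constants.

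The reason for (a) is that the $M$ shifted uniform densities coincide on a central interval. Each perturbed number leaves this interval with the same probability, and the probability of leaving on a given side is linear in $u_i$. This makes the expected median linear in $u$, except for the contribution of the event that a majority leaves on one side.

The small gap comes with a variance of the same order as that of the average of the perturbed numbers.

\begin{prop}\label{prop:tail}
Let $u_1,\dots,u_M$ be independent random variables in a fixed interval of length $\Delta$. Let $\xi_i$ be iid from $U_b$, independent of $u$, with $b\ge4\Delta$. Then $Z=\med(\{u_i+\xi_i\})-\E[\bar u]$ satisfies
\[
P(|Z|>z)\le2e^{-Mz^2/(6b^2)}\quad(z\ge0),\qquad \E[Z^2]\le12b^2/M .
\]
\end{prop}

\section{Rates of Noisy \medianSGD{} and Noisy \signSGD{}}

We now combine the previous two sections. The update rules \eqref{eq:sign} and \eqref{eq:median} stay the same, and only the noise is chosen differently.

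\begin{theorem}\label{thm:median}
Suppose A1--A4 hold, and consider Noisy \medianSGD{}.

\noindent(a) Let $\nu=U_b$ with $b\ge4\Delta$, and choose $\delta$ as in Theorem~\ref{thm:upper} with $\sigma_m^2=12b^2/M$. Then
\begin{align}\label{eq:rateuniform}
\cE_T\le\frac{2LD_f}{T}+10b\sqrt{\frac{LD_fd}{MT}}+d\Delta^2\Big(\frac{2\Delta}{b}\Big)^{M+1}.
\end{align}
If $b=4\Delta$ and $M\ge\log_2(1/\rho)$, this is at most $2LD_f/T+41\Delta\sqrt{LD_fd/(MT)}$.

\noindent(b) Let $T\ge2$ be large enough that $\rho\le1$ and $d\Delta^2\rho^{2/5}\le LD_f$. For a family $\mathcal N$ of noise distributions, let $\cE_T^*(\mathcal N)$ be the infimum, over noise in $\mathcal N$ and $\delta>0$, of the worst-case value of $\cE_T$. Then
\[
\cE_T^*(\mathcal N)=
\begin{cases}
\Theta_{M,\nu}\big(d\Delta^2\rho^{2/5}\big)&\text{for }\mathcal N=\{\nu_b\}_{b>0}\text{ with $\nu$ as in Theorem~\ref{thm:main}(b)},\\[2pt]
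\Theta_M\big(d\Delta^2\rho^{\frac{M+1}{2M+4}}\big)&\text{for }\mathcal N=\{U_b\}_{b>0},\\[2pt]
\Theta_M\big(d\Delta^2\rho^{\frac{M-1}{2M-1}}\big)&\text{for the family of all finite-variance distributions.}
\end{cases}
\]
(c) Suppose that $q\le M/4$ workers send arbitrary vectors, possibly after seeing all other messages. Let $f$ be the average objective of the remaining workers, and require A1 and A2 only for them. With the parameters of (a) and $b=4\Delta$,
\[
\cE_T=O\bigg(\frac{LD_f}{T}+\Delta\sqrt{\frac{LD_fd}{MT}}+d\Delta^2\Big(2^{-M}+\frac{q^2}{M^2}\Big)\bigg).
\]
\end{theorem}

\noindent\textbf{Remark on the amount of noise:} In (a), the noise level $b=4\Delta$ depends on neither $T$ nor $d$. The resulting rate is the usual guarantee for averaging $M$ stochastic gradients whose sampling noise has size $\Delta$ per coordinate. Constant noise is also what preserves robustness in (c), because $q$ adversaries move the median by about $qb/M$. The algorithm does not need to know $q$.

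\begin{theorem}\label{thm:sign}
Suppose A1--A4 hold, and run Noisy \signSGD{} with $\delta=\sqrt{2D_f/(LdT)}$.

\noindent(a) Suppose the gradients are exact, $|\nabla f_i(x_t)_j|\le Q$, and $\rho_Q\triangleq LD_f/(dQ^2T)\le1$. Let $\nu$ have density $\frac12(1+\frac{v^2}{M-2})$ on the symmetric interval where this has total mass one. Use the noise $\nu_b$ with $b=C_MQ\rho_Q^{-1/18}$ for a large enough constant $C_M$. Then
\[
\cE_T=O_M\big(dQ^2\rho_Q^{4/9}\big).
\]
(b) Suppose $\rho\le1$ and $M\ge\log_2(1/\rho)$. Let $b=4\Delta$, $\Lambda=1+\ln(1/\rho)$ and $\omega=b\sqrt{24\Lambda/M}$. Use the noise $U_b$, and add to every $g_{t,i}$ the same fresh vector $\eta_t$, uniform on $[-\omega,\omega]^d$. Then
\[
\frac1T\sum_{t=1}^T\sum_{j=1}^d\E\Big[\min\Big\{\nabla f(x_t)_j^2,\ \frac\omega2|\nabla f(x_t)_j|\Big\}\Big]
=O\bigg(\Delta\sqrt{\frac{\Lambda LD_fd}{MT}}\bigg),
\]
and consequently
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|_1=O\bigg(\sqrt{\frac{LD_fd}{T}}+d^{3/4}\Big(\frac{\Lambda LD_f\Delta^2}{MT}\Big)^{1/4}\bigg).
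\]
\end{theorem}

Part (a) improves $d^{3/4}/T^{1/4}$ to $d^{5/9}/T^{4/9}$ under the assumptions that \citet{chen} make on the problem. In (b), $\eta_t$ can be generated from a shared seed, so communication remains one bit per coordinate in each direction.

\section{Conclusion and discussion}

We determined the order of the median--mean gap for uniform noise, for all other bounded symmetric unimodal densities, and for the best iid noise. These orders give the exact rates of Noisy \medianSGD{}. Our results are theoretical, and we close with their limits.

\medskip
\noindent{\bf Which noise should be used?} We recommend uniform noise for the median. The distribution $\nu^*$ comes from a fixed-point argument, and we have not estimated how the constant in \eqref{eq:optimal} grows with $M$.

\noindent{\bf What do the lower bounds require?} Independence is essential in \eqref{eq:universal}. If $\xi_i=\Delta(\pi(i)-n-1)$ for a uniformly random permutation $\pi$, the median is a uniformly chosen $u_i$, which is unbiased. Theorem~\ref{thm:lower} concerns constant step sizes and the criterion $\cE_T$.

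\noindent{\bf Is $4/9$ optimal for Noisy \signSGD{}?} We prove no matching lower bound for Theorem~\ref{thm:sign}(a), and leave this open.

\appendix

\section{Proof of Theorem \ref{thm:upper}}

Let $\bar m_t=\E_t[m_t]$. Conditioning on the stochastic gradients and using A1 and A2 gives $|(\bar m_t-\nabla f(x_t))_j|\le\Gamma\triangleq\Gamma(\nu,\Delta)$. By A3 and $\delta\le1/L$,
\begin{align*}
\E_t f(x_{t+1})&\le f(x_t)-\delta\langle\nabla f(x_t),\bar m_t\rangle+\frac{L\delta^2}{2}\big(\|\bar m_t\|^2+d\sigma_m^2\big)\\
&\le f(x_t)-\frac\delta2\|\nabla f(x_t)\|^2+\frac\delta2\|\bar m_t-\nabla f(x_t)\|^2+\frac{L\delta^2d\sigma_m^2}{2}.
\end{align*}
Taking expectations and summing over $t$, we get
\begin{align}\label{eq:descent}
\cE_T\le\frac{2D_f}{\delta T}+L\delta d\sigma_m^2+d\Gamma^2.
\end{align}
Substituting $\delta$ proves the bound. Next, monotonicity of the median gives
\begin{align}\label{eq:sandwich}
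\min_iu_i\le\med(\{u_i+\xi_i\})-\med(\{\xi_i\})\le\max_iu_i.
\end{align}
For symmetric $\nu$, $\med(\{\xi_i\})$ has mean zero. Since $\nabla f(x_t)_j$ lies in the interval of A2, Minkowski's inequality shows that $\sigma_m=s(\nu)+\Delta$ is admissible. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}

Take $f_i(x)=\frac\mu2\|x\|^2+u_i\sum_j x_j$, where $0<\mu\le L$, $\bar u=0$ and $\max_iu_i-\min_iu_i\le\Delta$. With $\theta=\delta\mu$, the gradient $y_t=\nabla f(x_t)=\mu x_t$ satisfies
\[
y_{t+1}=(1-\theta)y_t-\theta w_t,
\]
where all coordinates of the $w_t$ are iid copies of $\med(\{u_i+\xi_i\})$. Let $R=\sup\cE_T$. Call an index $t\le T$ \emph{late} if $t-1\ge T/2$. There are $\lfloor T/2\rfloor\ge T/3$ late indices.

First take $u=0$, $\mu=\min\{L,1/(2\delta T)\}$ and $\|y_1\|^2=2\mu D_f$. Then $(1-\theta)^{t-1}\ge1/2$ for $t\le T$. Averaging over the starting points $\pm x_1$ cancels the cross term in $\E\|y_t\|^2$, so $R\ge\mu D_f/2$. If $\delta L\le1/(2T)$, this proves the theorem. Assume from now on that $\delta L>1/(2T)$, so that $R\ge D_f/(4\delta T)$.

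Second, take $u=0$, $x_1=0$ and $\mu=L$. For late $t$,
\[
\mathrm{Var}((y_t)_j)=s(\nu)^2\theta^2\sum_{k=0}^{t-2}(1-\theta)^{2k}\ge\frac{\theta s(\nu)^2}{6}.
\]
Indeed, if $\theta\ge1/2$ the first term suffices, and otherwise the sum is at least $(1-e^{-1/2})/(2\theta)$. Thus $R\ge\delta Ld\,s(\nu)^2/18$. The geometric mean of the two bounds on $R$ is $s(\nu)\sqrt{LD_fd/(72T)}$.

Third, take any admissible $u$, $x_1=0$ and $\mu=\min\{L,1/\delta\}$, so that $1/(2T)<\theta\le1$. For late $t$,
\[
|\E(y_t)_j|=\big(1-(1-\theta)^{t-1}\big)|G_\nu(u)|\ge(1-e^{-1/4})|G_\nu(u)|\ge|G_\nu(u)|/5.
\]
Hence $R\ge d\,G_\nu(u)^2/75$. A common shift of the $u_i$ does not change $G_\nu(u)-\bar u$, so the supremum over $u$ gives $R\ge d\,\Gamma(\nu,\Delta)^2/75$. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}

We use the multilinear extension of the majority function, a classical tool \citep{odonnell}. Let $\Phi(p_1,\dots,p_M)$ be the probability that at least $n+1$ of $M$ independent events with probabilities $p_i$ occur. Its diagonal $B(y)=\Phi(y,\dots,y)$ is the cdf of the median of $M$ uniform points in $[0,1]$, so
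\[
B'(y)=M\binom{2n}{n}y^n(1-y)^n,\qquad B(1-y)=1-B(y),\qquad \frac{B^{(M)}}{M!}=(-1)^n\binom{2n}{n}.
\]
We will use $4^n/M\le\binom{2n}{n}\le4^n$. Let $e_k$ be the $k$th elementary symmetric polynomial and $c_k=(M-k)!/M!$. Then
\begin{align}\label{eq:expand}
\Phi(y+\epsilon_1,\dots,y+\epsilon_M)=\sum_{k=0}^Mc_kB^{(k)}(y)\,e_k(\epsilon).
\end{align}
To see this, note that the left side is symmetric and affine in each $\epsilon_i$, so it is a combination of the $e_k$. Setting all $\epsilon_i$ equal identifies the coefficients.

If $F$ is the cdf of $\nu$, the noisy median has cdf $\Phi(F(z-u_1),\dots,F(z-u_M))$. Put $\epsilon_i(z)=F(z-u_i)-F(z)$, which has $L^1$ norm $|u_i|$. Integrating the difference of two cdfs gives
\begin{align}\label{eq:G}
G_\nu(u)-G_\nu(0)=-\sum_{k=1}^Mc_k\int B^{(k)}(F(z))\,e_k(\epsilon(z))\,dz.
\end{align}
For $2\le k\le M$ and $\tau>0$, apply this to $u=\tau\mathbf 1_S$ and sum over $S\subseteq\{1,\dots,k\}$ with signs $(-1)^{|S|}$. Only the monomial $\epsilon_1\cdots\epsilon_k$ survives. The same alternating sum annihilates constants and $\bar u$. Therefore
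\begin{align}\label{eq:mixed}
\Gamma(\nu,\tau)\ge2^{-k}c_k\Big|\int B^{(k)}(F(z))\big(F(z)-F(z-\tau)\big)^kdz\Big|.
\end{align}

\subsection{Proof for (a)}\label{app:uniform}

\emph{Upper bound.} After a common shift, $|u_i|\le\Delta/2$. Let $p=\Delta/(2b)$, $\ell=b(1-p)$ and $X_i=u_i+\xi_i$, and let $m$ be the median of the $X_i$. Define the label $\chi_i$ to be $1$ if $X_i>\ell$, $-1$ if $X_i<-\ell$, and $0$ otherwise. The labels are independent, and
\[
P(\chi_i=0)=1-p,\qquad P(\chi_i=\pm1)=\frac{\Delta/2\pm u_i}{2b}\le p,\qquad \E[\chi_i]=\frac{u_i}{b}.
\]
Let $N_+,N_-,N_0$ count the three labels. Given the labels, the $N_0$ central points are iid uniform on $[-\ell,\ell]$. If $N_+\le n$ and $N_-\le n$, then $m$ is the $(n+1-N_-)$th smallest central point. Its conditional mean is then
\[
-\ell+2\ell\,\frac{n+1-N_-}{N_0+1}=\ell\,\frac{N_+-N_-}{N_0+1}\triangleq Y.
\]
We define $Y$ by the last expression for all labels and compute its mean exactly. When $\chi_i\ne0$, $N_0$ equals the number $N_0^{(i)}$ of central points other than $X_i$. This number is $\mathrm{Binomial}(M-1,1-p)$ and independent of $\chi_i$. Hence
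\[
\E[Y]=\ell\sum_{i=1}^M\E[\chi_i]\,\E\Big[\frac1{N_0^{(i)}+1}\Big]
=\ell\sum_{i=1}^M\frac{u_i}{b}\cdot\frac{1-p^M}{M(1-p)}=(1-p^M)\bar u.
\]
It follows that
\begin{align}\label{eq:exact}
\E[m]-\bar u=-p^M\bar u+\E[(m-Y)\mathbf 1_{N_+>n}]+\E[(m-Y)\mathbf 1_{N_->n}].
\end{align}
On the event $N_+>n$,
\[
0\le m-\ell\le\Delta,\qquad 0\le Y-\ell=\frac{2\ell(N_+-n-1)}{N_0+1}\le2b(N_+-n-1).
\]
A union bound gives $P(N_+\ge k)\le\binom Mkp^k$, and $\sum_{k>n}\binom Mk=4^n$. So the second term of \eqref{eq:exact} is at most $\Delta P(N_+>n)\le\Delta4^np^{n+1}$, and at least
\[
-2b\sum_{k\ge n+2}P(N_+\ge k)\ge-2b\,4^np^{n+2}=-\Delta4^np^{n+1}.
\]
The third term obeys the same bounds by reflection. Thus
\[
|\E[m]-\bar u|\le\tfrac12\Delta p^M+2\Delta4^np^{n+1}\le\Delta(4p)^{n+1}.
\]

\emph{Lower bound.} Take $u=(\Delta,0,\dots,0)$. Only $k=1$ contributes to \eqref{eq:G}, and $B'(F(z))=0$ outside $[-b,b]$. Substituting $y=F(z)$ gives $G_{U_b}(u)=\frac{2b}{M}\int_0^1B'(y)\min\{y,p\}\,dy$. Since $\bar u=2bp/M$,
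\[
\bar u-G_{U_b}(u)=2b\binom{2n}{n}\int_0^py^n(1-y)^n(p-y)\,dy
\ge\Delta\binom{2n}{n}\frac{(1-p)^np^{n+1}}{(n+1)(n+2)}.
\]
Using $\binom{2n}{n}\ge4^n/M$ and $(n+1)(n+2)\le M^2$ proves \eqref{eq:uniform}.

\subsection{Proof for (b)}

Since $\Gamma(\nu_b,\Delta)=b\,\Gamma(\nu,\Delta/b)$, it suffices to show $\Gamma(\nu,\tau)=\Theta(\tau^3)$ for $0<\tau\le1$. Constants here depend on $M$ and $\nu$. Let $h$ be the density and $H$ its essential supremum. By unimodality, $\|h(\cdot+v)-h\|_1\le2H|v|$. By symmetry, $G_\nu(0)=0$.

\emph{Upper bound.} Take $\bar u=0$, so that $|u_i|\le\tau$. Then
\[
\|\epsilon_i\|_\infty\le H\tau,\qquad\|\epsilon_i\|_1\le\tau,\qquad\|\epsilon_i+u_ih\|_1\le H\tau^2.
\]
The terms of \eqref{eq:G} with $k\ge3$ are therefore $O(\tau^3)$. So is the term $k=2$, because $\|\epsilon_i\epsilon_j-u_iu_jh^2\|_1\le2H^2\tau^3$ and the odd function $B''(F)h^2$ has integral zero.

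The term $k=1$ is $\frac1M\sum_i\int_0^{u_i}\psi(v)\,dv$, where $\psi(v)=\int w(z)h(z-v)\,dz$ and $w=B'\circ F$. The function $w$ is even and Lipschitz, $\psi$ is even, and $\psi(0)=1$. Hence
\[
2(1-\psi(v))=\int\big(w(z+v)-w(z)\big)\big(h(z+v)-h(z)\big)\,dz=O(v^2).
\]
So the term $k=1$ equals $\bar u+O(\tau^3)$, as required.

\emph{Lower bound.} As $\tau\to0$, the functions $(F(z)-F(z-\tau))/\tau$ are bounded by $H$ and converge to $h$ in $L^1$. By \eqref{eq:mixed} with $k=3$,
\[
\liminf_{\tau\to0}\tau^{-3}\Gamma(\nu,\tau)\ge\frac{c_3|I|}{8},\qquad I\triangleq\int B'''(F(z))h(z)^3dz.
\]
For $0<t<H$, the set $\{h>t\}$ is an interval with endpoints $\pm a_t$, and $F(a_t)>1/2$. Write $h^2=\int_0^H2t\,\mathbf 1_{h>t}\,dt$, and note that $B'''(F)h$ is the derivative of the odd function $B''(F)$. This gives
\[
I=4\int_0^Ht\,B''(F(a_t))\,dt.
\]
Now $B''<0$ on $(1/2,1)$ and $B''(1)\le0$. So $I=0$ would force $F(a_t)=1$ for almost every $t<H$. Then $h\in\{0,H\}$ almost everywhere and $\nu$ is uniform, which is excluded. Thus $\Gamma(\nu,\tau)\ge c\tau^3$ for some $c>0$ and all small $\tau$. Since $\Gamma(\nu,\tau)$ is nondecreasing in $\tau$, this extends to all $\tau\le1$ with a smaller $c$.

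\subsection{Proof for (c): the lower bound}

Let $J=[\alpha,\beta]$ be any interval. By Fubini's theorem, $\int_\alpha^{\beta+\Delta}(F(z)-F(z-\Delta))\,dz\ge\Delta\nu(J)$. In \eqref{eq:mixed} with $k=M$, the factor $B^{(M)}$ is constant, so no cancellation is possible. H\"older's inequality and $2^{-M}\binom{2n}{n}\ge1/(2M)$ give
\begin{align}\label{eq:interval}
\Gamma(\nu,\Delta)\ge\frac1{2M}\cdot\frac{(\Delta\nu(J))^M}{(|J|+\Delta)^{M-1}}.
\end{align}
By Chebyshev's inequality, some $J$ of length $4b$ has $\nu(J)\ge3/4$. This proves \eqref{eq:universal}.

We record a variant for later use. Some $J$ of length $4s(\nu)$ contains $\med(\{\xi_i\})$ with probability at least $3/4$. The median is one of the $\xi_i$, so $\nu(J)\ge3/(4M)$. By \eqref{eq:interval},
\begin{align}\label{eq:bys}
\Gamma(\nu,\Delta)=\Omega_M\bigg(\frac{\Delta^M}{(s(\nu)+\Delta)^{M-1}}\bigg).
\end{align}

\subsection{Proof for (c): the optimal noise}

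We place the noise on a lattice of spacing $\Delta$ and choose its probabilities so that all orders between $2$ and $M-1$ cancel. Consider a partition of $[0,1]$ into $N$ intervals, called cells, that is symmetric about $1/2$. From left to right, let the cells have lengths $\pi_j$ and midpoints $y_j$. Define
\[
S_k=\sum_{j=1}^N\pi_j^kB^{(k)}(y_j),\qquad\mathcal K=\{3,5,\dots,M-2\},
\]
where $\mathcal K$ is empty if $M=3$.

\begin{lemma}\label{lem:lattice}
Let $\nu^*$ give mass $\pi_j$ to $z_j=(j-\frac{N+1}2)\Delta$. If $S_k=0$ for all $k\in\mathcal K$, then $\Gamma(\nu^*,\Delta)\le\Delta\max_j\pi_j^{M-1}$.
\end{lemma}

\begin{proof}
Assume $|u_i|\le\Delta/2$. For almost every $|t|<\Delta/2$, we have $F(z_j+t-u_i)=y_j+\frac{\pi_j}2\sigma_i(t)$, where $\sigma_i(t)=\sign(t-u_i)$. The noisy median lies in $[-N\Delta/2,N\Delta/2]$. Integrating its cdf over this interval and using \eqref{eq:expand},
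\[
G_{\nu^*}(u)=\frac{N\Delta}2-\sum_{k=0}^Mc_k2^{-k}S_k\int_{-\Delta/2}^{\Delta/2}e_k(\sigma(t))\,dt.
\]
Symmetry gives $S_0=N/2$ and $S_k=0$ for even $k\ge2$. Also $\int\sigma_i(t)\,dt=-2u_i$. With $\gamma=2^{-M}S_M/M!$, we obtain
\[
G_{\nu^*}(u)=S_1\bar u-\gamma\int_{-\Delta/2}^{\Delta/2}\prod_{i=1}^M\sigma_i(t)\,dt.
\]
Expanding the polynomial $B$ at the midpoints gives
\[
1=\sum_j\big[B(y_j+\pi_j/2)-B(y_j-\pi_j/2)\big]=\sum_{k\text{ odd}}\frac{2S_k}{2^kk!}=S_1+2\gamma.
\]
Hence $|G_{\nu^*}(u)-\bar u|\le2|\gamma|\Delta$. Finally, $|\gamma|=2^{-M}\binom{2n}{n}\sum_j\pi_j^M\le\frac12\max_j\pi_j^{M-1}$.
\end{proof}

\begin{lemma}\label{lem:partition}
There are constants $C,K_0\ge1$, depending only on $M$, such that for every $K\ge K_0$ some symmetric partition has $N\le CK$, $\max_j\pi_j\le C/K$, and $S_k=0$ for all $k\in\mathcal K$.
\end{lemma}

\begin{proof}
For $M=3$, take $\lceil K\rceil$ equal cells. Let $M\ge5$. We partition $[0,1/2]$ and reflect. For odd $k$, the two halves contribute equally to $S_k$.

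\emph{Step 1: for each $k\in\mathcal K$, $B^{(k)}$ takes both signs on $(0,1/2)$.} By Rolle's theorem and a count of degrees, the $r$th derivative of $y^n(1-y)^n$ has exactly $\min\{r,2n-r\}$ roots in $(0,1)$, all simple. For $r=k-1$ there are at least two. They are symmetric about $1/2$, so one lies in $(0,1/2)$.

\emph{Step 2: a finite set of directions.} For $a\in(0,1/2)$ and $\lambda>0$, let
\[
V(a,\lambda)=\big(\lambda^{k-1}B^{(k)}(a)\big)_{k\in\mathcal K}.
\]
Given a unit vector $v\in\R^{\mathcal K}$, let $k$ be its largest index with $v_k\neq0$. By Step 1 we can choose $a$ with $v_kB^{(k)}(a)>0$. Then $\langle v,V(a,\lambda)\rangle>0$ for large $\lambda$. By compactness of the sphere, there are finitely many vectors $V_l=V(a_l,\lambda_l)$ and a number $\kappa>0$ such that
\[
\max_l\langle v,V_l\rangle\ge\kappa\qquad\text{whenever }\|v\|=1.
\]
After a small perturbation and a decrease of $\kappa$, the $a_l$ are distinct. These choices depend only on $M$.

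\emph{Step 3: a family of partitions.} For $\|v\|\le1$, put $\alpha_l(v)=\max\{0,\langle v,V_l\rangle\}$ and $J_l=[a_l,a_l+\varepsilon\alpha_l(v)]$. For small $\varepsilon\in(0,1)$, these intervals are disjoint and lie in $(0,1/2)$ for all $v$. Cut each $J_l$ from left to right into cells of length $\lambda_l/K$. Cut each component of $[0,1/2]\setminus\bigcup_lJ_l$ in the same way into cells of length $\varepsilon/K$. In both cases the last cell may be shorter. Define $W(v)\in\R^{\mathcal K}$ by
\[
W_k(v)=\tfrac12K^{k-1}S_k=\sum_{\text{cells in }[0,1/2]}\pi_j(K\pi_j)^{k-1}B^{(k)}(y_j).
\]
The map $W$ is continuous, because cell endpoints move continuously with $v$, and a cell appears or disappears only at length zero.

The cells outside the $J_l$ contribute $O(\varepsilon^2)$, since $k\ge3$. The full cells of $J_l$ have total length $\varepsilon\alpha_l(v)+O(1/K)$ and midpoints $a_l+O(\varepsilon)$. A shorter last cell of $J_l$ contributes $O(1/K)$. So, uniformly in $v$ and with constants depending only on $M$,
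\[
W(v)=\varepsilon\sum_l\alpha_l(v)V_l+O(\varepsilon^2+1/K).
\]

\emph{Step 4: an exact solution.} For $\|v\|=1$, we have $\langle v,\sum_l\alpha_l(v)V_l\rangle=\sum_l\alpha_l(v)^2\ge\kappa^2$. Fix $\varepsilon$ small and then $K_0$ large, so that $\langle v,W(v)\rangle>0$ on the unit sphere for every $K\ge K_0$. Then $W$ has a zero in the unit ball. Otherwise Brouwer's theorem would give a fixed point of $v\mapsto-W(v)/\|W(v)\|$, which would lie on the sphere and satisfy $\langle v,W(v)\rangle<0$.

At this zero, $S_k=0$ for all $k\in\mathcal K$. Since $\varepsilon$ and the $\lambda_l$ are fixed, the partition has $O(K)$ cells, each of length $O(1/K)$.
\end{proof}

To prove \eqref{eq:optimal}, let $K=2b/(C\Delta)$. If $K\ge K_0$, the two lemmas give a symmetric $\nu^*$ supported in $[-b,b]$ with gap at most $\Delta(C/K)^{M-1}$. If $K<K_0$, then $b/\Delta=O_M(1)$, and the point mass at zero suffices because its gap is at most $\Delta$. \hfill$\square$

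\section{Proof of Proposition \ref{prop:tail}}

Let $\mu=\E[\bar u]$ and $0\le z\le b-\Delta$. Then $|\mu+z-u_i|\le b$, so
\[
\frac1M\sum_{i=1}^MP(u_i+\xi_i\le\mu+z)=\frac12+\frac z{2b}.
\]
If $Z>z$, fewer than half of these independent events occur. Hoeffding's inequality gives $P(Z>z)\le e^{-Mz^2/(2b^2)}$.

For $0\le z\le b+\Delta$, we have $3z/5\le b-\Delta$. Hence $P(Z>z)\le P(Z>3z/5)\le e^{-Mz^2/(6b^2)}$. For larger $z$, the probability is zero. The lower tail is treated in the same way, and integrating the tail bound gives $\E[Z^2]\le12b^2/M$. \hfill$\square$

\section{Proof of Theorem \ref{thm:median}}

\subsection{Proof for (a)}

Substitute \eqref{eq:uniform} and Proposition~\ref{prop:tail} into Theorem~\ref{thm:upper}, and use $2\sqrt{24}\le10$. If $M\ge\log_2(1/\rho)$, then
\begin{align}\label{eq:floor}
d\Delta^22^{-M}\le d\Delta^2\sqrt{\rho/M}=\Delta\sqrt{LD_fd/(MT)},
\end{align}
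which gives the second claim.

\subsection{Proof for (b)}

Let $r=2$, $(M+1)/2$ and $M-1$ for the three families, and let $\lambda=\rho^{-1/(4r+2)}\ge1$. Then
\[
d\Delta^2\lambda^{-2r}=\lambda\Delta\sqrt{LD_fd/T}=d\Delta^2\rho^{r/(2r+1)},
\]
which is the claimed order in each case.

For the upper bound, take the noise of Theorem~\ref{thm:main} with $b=\lambda\Delta$. It is symmetric, has gap $O(\Delta\lambda^{-r})$, and has $s+\Delta=O(\lambda\Delta)$. Apply Theorem~\ref{thm:upper}, noting that $LD_f/T=d\Delta^2\rho$ is no larger than the claimed order.

For the lower bound, every member of the family satisfies
\[
\Gamma=\Omega\big(\Delta^{r+1}/(s+\Delta)^r\big).
\]
For the third family this is \eqref{eq:bys}. In the first two, $s$ is a fixed positive multiple of $b$. The claim then follows from Theorem~\ref{thm:main} when $b\ge\Delta$, and from \eqref{eq:bys} when $b<\Delta$.

If $s\le\lambda\Delta$, the gap term of Theorem~\ref{thm:lower} is therefore at least of the claimed order. If $s>\lambda\Delta$, the variance term is. So is $LD_f/2$, by the assumption on $T$ and because $r/(2r+1)\ge2/5$.

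\subsection{Proof for (c)}

Assume $q\ge1$, fix a coordinate, and condition on the history. For the analysis, replace each Byzantine worker by a fictitious one that sends $\nabla f(x_t)$ plus fresh uniform noise. The resulting $M$ workers satisfy A1 and A2 and have average objective $f$. Let $X_{(1)}\le\dots\le X_{(M)}$ be their messages. Changing $q$ messages moves the median by at most $q$ ranks. So the actual median differs from $X_{(n+1)}$ by at most
\[
W=X_{(n+1+q)}-X_{(n+1-q)}.
\]

Condition on the stochastic gradients and use the notation of Appendix~\ref{app:uniform}, with $p=1/8$. Clip all messages to $[-\ell,\ell]$. Given the labels, each difference of consecutive clipped order statistics is either zero or one of the $N_0+1$ spacings of $N_0$ uniform points in $[-\ell,\ell]$. Its second moment is therefore at most
\[
\E\Big[\frac{8\ell^2}{(N_0+1)(N_0+2)}\Big]\le\frac{8\ell^2}{(M+1)(M+2)(1-p)^2}\le\frac{8b^2}{M^2}.
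\]
Clipping decreases $W$ by at most $\Delta(\mathbf 1_{N_+>n-q}+\mathbf 1_{N_->n-q})$. Since $n+1-q\ge M/4$, each of these two events has probability at most $e^{-M/32}$ by Hoeffding's inequality. By Minkowski's inequality,
\[
(\E_t W^2)^{1/2}\le\frac{6qb}{M}+2\Delta e^{-M/64}\le\frac{72q\Delta}{M}\triangleq w.
\]
Thus each coordinate of the actual median has bias at most $\Gamma(U_b,\Delta)+w$ and mean squared error at most $2\sigma_m^2+2w^2$. The derivation of \eqref{eq:descent} uses only these two quantities. Since $L\delta\le1$, it bounds $\cE_T$ by twice the right side of \eqref{eq:rateuniform} plus $4dw^2$. \hfill$\square$

\section{Proof of Theorem \ref{thm:sign}}

Let $\zeta_t\in\{-1,1\}^d$ be the vote at iteration $t$. Zero messages have probability zero. By A3, telescoping, and the choice of $\delta$,
\begin{align}\label{eq:signdescent}
\frac1T\sum_{t=1}^T\E\langle\nabla f(x_t),\zeta_t\rangle\le\frac{D_f}{\delta T}+\frac{L\delta d}2=\sqrt{\frac{2LD_fd}{T}}.
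\end{align}
Fix $t$ and $j$, and write $y=\nabla f(x_t)_j$ and $\zeta=(\zeta_t)_j$.

\subsection{Proof for (a)}

Constants here depend on $M$. The support of $\nu$ contains $[-1/2,1/2]$. Let $b\ge2Q$ and $v_i=\nabla f_i(x_t)_j/b$. The sign sent by worker $i$ has mean $\phi_i=v_i+v_i^3/(3(M-2))$.

Let $A=B'(1/2)$. Then $B'(\frac12+z)=A(1-4z^2)^n$, so $B'''(1/2)=-8nA$ and the derivatives of positive even order vanish at $1/2$. By \eqref{eq:expand},
\[
\E_t[\zeta]=2\Phi\Big(\frac{1+\phi_1}2,\dots,\frac{1+\phi_M}2\Big)-1
=\frac AM\Big(e_1(\phi)-\frac{e_3(\phi)}{M-2}\Big)+O(Q^5/b^5).
\]
With $P_k=\sum_iv_i^k$, Newton's identities give
\[
e_1(\phi)=P_1+\frac{P_3}{3(M-2)},\qquad e_3(\phi)=\frac{P_3}3-\frac{P_1P_2}2+\frac{P_1^3}6+O(Q^5/b^5).
\]
The terms in $P_3$ cancel, and $P_1=My/b$. Therefore
\[
\E_t[\zeta]=\frac Ab\Big(y\big(1+O(Q^2/b^2)\big)+O(Q^5/b^4)\Big).
\]
For $b\ge C_MQ$, Young's inequality gives $y\,\E_t[\zeta]\ge\frac A{4b}\big(y^2-O(Q^{10}/b^8)\big)$. By \eqref{eq:signdescent},
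\[
\cE_T=O\big(b\sqrt{LD_fd/T}+dQ^{10}/b^8\big).
\]
For the stated $b$, both terms are $O(dQ^2\rho_Q^{4/9})$.

\subsection{Proof for (b)}

Let $y+Z$ be the median of the messages before $\eta_t$ is added. A majority of an odd number of nonzero values is positive exactly when their median is positive \citep[Proposition~1]{chen}. So $\zeta=\sign(y+Z+(\eta_t)_j)$, and
\[
\omega\,\E_t[\zeta]=\E_t[\mathrm{clip}(y+Z)],
\]
where $\mathrm{clip}$ is the projection onto $[-\omega,\omega]$.

Let $v=b\sqrt{6/M}$, so that $\omega/2=v\sqrt\Lambda$. Theorem~\ref{thm:main}(a) gives $|\E_tZ|\le\Delta2^{-(M+1)/2}\le v/9$. Proposition~\ref{prop:tail} gives
\[
\E_t[(|Z|-\omega/2)_+]\le2\int_{v\sqrt\Lambda}^\infty e^{-z^2/v^2}dz\le ve^{-\Lambda}.
\]
Put $\beta=\Delta2^{-(M+1)/2}+ve^{-\Lambda}$. Then $\beta\le v(1/9+1/e)\le\omega/4$.

Suppose $y\ge0$, and let $y'=\min\{y,\omega/2\}$. Then
\[
\mathrm{clip}(y+Z)\ge\mathrm{clip}(y'+Z)\ge y'+Z-(|Z|-\omega/2)_+.
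\]
Together with the reflected argument for $y<0$, this gives
\[
\omega\,y\,\E_t[\zeta]\ge|y|\big(\min\{|y|,\omega/2\}-\beta\big)\ge\frac12\min\Big\{y^2,\frac\omega2|y|\Big\}-\frac{\beta^2}2.
\]
The last step uses Young's inequality if $|y|\le\omega/2$, and $\beta\le\omega/4$ otherwise.

By \eqref{eq:signdescent}, the first average in part (b) is at most $2\omega\sqrt{2LD_fd/T}+d\beta^2$. By \eqref{eq:floor} and $e^{-\Lambda}\le\rho\le1$, we have $d\beta^2=O(\Delta\sqrt{LD_fd/(MT)})$. This proves the first bound.

Finally, for $g\in\R^d$ and $H=\sum_j\min\{g_j^2,\omega|g_j|/2\}$, separating the coordinates at $\omega/2$ gives $\|g\|_1\le\sqrt{dH}+2H/\omega$. The $\ell_1$ bound follows by Jensen's inequality. \hfill$\square$

\end{document}
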